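# THE MULTI-TERMINAL VERTEX SEPARATOR PROBLEM: ONE SHORT PROOF FOR PATH AND STAR TREE FACETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G=(V\cup T,E)$ be a graph in which no two terminals of $T$ are adjacent or have a common neighbour. A *separator* is a subset of $V$ meeting every path between two terminals. Cornaz, Magnouche, Mahjoub and Martin (2015) gave facet conditions for the path inequalities and the star tree inequalities of the separator polytope. We characterize the facets in both families by one short argument, which uses no auxiliary valid inequality. For paths we recover their theorem in full. For star trees we show that the conditions printed in 2015 are not sufficient, and we prove necessary and sufficient ones. We also shorten their proof of NP-completeness for three terminals.

**Keywords:** Vertex separator, Node multiway cut, Polytope, Facet, Complexity.

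## 1 INTRODUCTION

Let $G=(V\cup T,E)$ be a simple graph whose vertices are divided into *terminals* $T$ and nonterminals $V$. A set $S\subseteq V$ is a *separator* if no component of $G-S$ contains two terminals. The multi-terminal vertex separator problem, also called node multiway cut, asks for a smallest separator. Its complexity and approximation were studied by Garg, Vazirani and Yannakakis [5]. In [1] Cornaz, Magnouche, Mahjoub and Martin investigate the associated polytope. That work is continued in the journal version [2], in the thesis [3] and in [4]. In [8] Andres et al. study a related polytope with additional variables for pairs of vertices.

The central results of [1] are two facet theorems, one for paths and one for star trees, which are proved separately. Their necessity parts construct auxiliary inequalities case by case, by Chvátal–Gomory rounding, by modifying the path or the tree, or by lowering coefficients.

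We treat a path as a star tree with two legs, and we start by listing the ways in which a tight separator can meet the tree. An unwanted edge or neighbour then makes a single variable constant on the face, so none of the auxiliary inequalities is needed. The rings used below, and the exchange of one vertex between two rings, come from [1]. The test for a facet by the equations of its face is standard, and the two-leg case is in the spirit of the set covering criteria of [6] [7].

The star tree theorem of [1] is false as printed (Section 4.4), so we prove a corrected characterization covering all star trees. Our comparison of proofs is with [1]. We were unable to consult the full texts of [2] [3] [4], and we claim no priority for the corrected conditions. The terminal cycle theorem, stated in [1] without proof, is not considered.

Section 2 deals with complexity, Section 3 recalls the formulation, and Section 4 contains the facet proof. Sections 3 and 4 do not depend on Section 2.

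We write $n=|V|$, $N(v)$ for the set of neighbours of $v$, $G[A]$ for the subgraph induced by $A$, and $x(A)=\sum_{v\in A}x_v$. A *terminal path* joins two distinct terminals and has its internal vertices in $V$. Throughout we assume, as in [1]:

- **(H)** No two terminals are adjacent, and no vertex is adjacent to two terminals.

In [1] it is also assumed that $G$ is connected and that every vertex lies on a terminal path. Our facet proof needs neither assumption, and the graphs constructed in Sections 2 and 4.4 satisfy both.

## 2 COMPLEXITY ANALYSIS

We use the reduction of [1] with half of its crossing edges removed, and we replace its exchange argument by a count. The idea of attaching terminals to a vertex cover instance is well known [5]. The count is like the one for Poljak's subdivision of edges [10].

Let $H=(U,E')$ be a graph with $U\neq\emptyset$. Take three terminals $t_1,t_2,t_3$ and build $G$ as follows:

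- For each $u\in U$, create a path $u_1u_3u_2$ and join $u_i$ to $t_i$ for $i=1,2,3$.
- For each edge $uw\in E'$, with its ends in an arbitrary order, create the edge $u_1w_2$.

**Proposition 1:** The graph $G$ has a separator of size at most $|U|+q$ if and only if $H$ has a vertex cover of size at most $q$. Hence the decision problem with three terminals is NP-complete.

**Proof.** The separators of $G$ are the vertex covers of $G[V]$. Indeed, each edge of $G[V]$ joins neighbours of two different terminals, and deleting a vertex cover of $G[V]$ leaves three disjoint stars centred at the terminals.

(⇐) If $R$ covers $H$, then $\{u_1,u_2:u\in R\}\cup\{u_3:u\notin R\}$ covers $G[V]$ and has size $|U|+|R|$.

(⇒) A cover $S$ of $G[V]$ meets every path $u_1u_3u_2$. Let $R$ consist of those $u$ whose path it meets at least twice, so that $|R|\le |S|-|U|$. For $u\notin R$, the only vertex of $S$ on the path is $u_3$. Since $S$ covers the edges $u_1w_2$, the set $R$ covers $H$.

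The problem is clearly in NP, and vertex cover is NP-complete [9]. ■

## 3 FORMULATION

Let $P(G,T)\subseteq\mathbb R^V$ be the convex hull of the incidence vectors of the separators. These are the $0$–$1$ vectors satisfying the *path inequalities*

$$x(W)\ge 1\qquad\text{whenever $W$ is the set of internal vertices of a terminal path.}\tag{1}$$

By (H), each such $W$ has at least two elements.

## 4 POLYHEDRAL ANALYSIS

### 4.1 Dimension and valid inequalities

The set $V$ and all sets $V\setminus\{v\}$ are separators, so $P(G,T)$ is full dimensional. Hence a nonempty face given by a valid inequality $ax\ge\alpha$, $a\ne0$, is a facet if and only if every equation holding on it is a multiple of $ax=\alpha$.

A *star tree* $J$ is a subgraph of $G$ formed by $f\ge2$ paths, called *legs*, from a root $r\in V$ to distinct terminals $t_1,\dots,t_f$. The legs share only $r$ and have their internal vertices in $V$. Let $P_i$ be the set of internal vertices of the $i$-th leg, and let $W=\{r\}\cup P_1\cup\dots\cup P_f$. By (H), at most one $P_i$ is empty. The *star tree inequality* is

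$$(f-1)\,x_r+\sum_{i=1}^f x(P_i)\ \ge\ f-1. \tag{2}$$

For $f=2$ this is (1), with any internal vertex of the path as root.

A *ring* is a set obtained by choosing one vertex from each of $f-1$ of the sets $P_i$. A *cut* is either $\{r\}$ or a ring. From these two shapes we see that

$$\text{for every cut $X$, each component of $J-X$ contains exactly one terminal.}\tag{3}$$

A separator is *tight* if its incidence vector satisfies (2) with equality.

**Proposition 2:** Inequality (2) is valid, and a separator $S$ is tight if and only if $S\cap W$ is a cut.

**Proof.** If $r\in S$, then (2) holds, with equality exactly when $S\cap W=\{r\}$. If $r\notin S$, then $S$ misses at most one $P_i$. So (2) holds, with equality exactly when $S\cap W$ is a ring. ■

### 4.2 Star tree inequalities

**Theorem 1:** Under (H), inequality (2) defines a facet of $P(G,T)$ if and only if the following hold:

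- **(C1)** Every edge of $G[W\cup T]$ is an edge of $J$.
- **(C2)** If $w\in V\setminus W$ is adjacent to a terminal outside $J$, then $N(w)\cap W$ is contained in a cut.
- **(C3)** Either $f=2$, or every $P_i$ is nonempty.

**Proof.** Let $F$ be the face defined by (2).

(⇒) Suppose that $F$ is a facet. Since (2) involves at least two variables, no variable is constant on $F$. Let $S$ be an arbitrary tight separator. By Proposition 2 and (3), every vertex of $J-S$ is connected in $J-S$ to a terminal of $J$.

- Suppose that $u\in W$ is adjacent to a terminal outside $J$. Then $u\in S$, so $x_u=1$ on $F$.
- Suppose that $w$ violates (C2). Then $w$ has a neighbour in $W\setminus S$, so $w\in S$. Thus $x_w=1$ on $F$.
- Suppose that an edge $uv$ not in $J$ joins two vertices of $J$. Choose an internal vertex $z$ of the $u$–$v$ path in $J$, taking $z=r$ if possible. A cut containing $z$ contains neither $u$ nor $v$: either it is $\{r\}$, or $u,z,v$ lie on one leg, which it meets only in $z$. So if $z\in S$, the edge $uv$ joins two components of $J-S$, and hence connects two terminals. Thus $x_z=0$ on $F$.

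All three cases are impossible, which proves (C1) and (C2). If (C3) fails, say $f\ge3$ and $P_1=\emptyset$, then every cut meets $\{r\}\cup P_2$ exactly once. The equation $x_r+x(P_2)=1$ then holds on $F$. It is not a multiple of the equation of (2), because $P_3\neq\emptyset$.

(⇐) For a cut $X$, let $S_X=(V\setminus W)\cup X$. By (C1) and (3), $S_X$ is a separator, and it is tight. In particular $F\neq\emptyset$. Let $bx=\beta$ be an equation holding on $F$.

Let $w\in V\setminus W$. We find a cut $X$ for which $S_X\setminus\{w\}$ is still a separator.

- If $w$ is adjacent to a terminal $t$ outside $J$, take the cut given by (C2). By (C1) and (H), putting $w$ back into $G-S_X$ only creates the component $\{w,t\}$.
- Otherwise, by (H), we may number the legs so that $w$ is adjacent to no terminal except possibly $t_1$. Let $X$ consist of the neighbours in $J$ of $t_2,\dots,t_f$. This is a cut by (C3). By (C1), deleting $S_X\setminus\{w\}$ isolates every terminal other than $t_1$.

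Both $S_X$ and $S_X\setminus\{w\}$ are tight, so $b_w=0$. It follows that $b(X)=\beta$ for every cut $X$.

Now let $u,v\in W\setminus\{r\}$. Choose $f-2$ of the sets $P_i$ containing neither $u$ nor $v$, and pick one vertex in each, as (C3) allows. Adding either $u$ or $v$ to these vertices gives a ring, so $b_u=b_v$. Call this common value $\rho$. A ring gives $\beta=(f-1)\rho$, and the cut $\{r\}$ gives $b_r=\beta$. Hence $bx=\beta$ is $\rho$ times the equation of (2). ■

### 4.3 Path inequalities

The case $f=2$ is Theorem 1 of [1].

**Theorem 2:** Under (H), inequality (1) for a terminal path $P$ defines a facet of $P(G,T)$ if and only if:

- (i) among the internal vertices of $P$, only the first and the last are adjacent to a terminal;
- (ii) no vertex outside $P$ is adjacent both to a terminal outside $P$ and to two vertices of $P$;
- (iii) each vertex of $P$ has at most two neighbours on $P$.

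**Proof.** Apply Theorem 1 with $f=2$. Condition (C3) holds, and the cuts are the single internal vertices of $P$. By (H), a vertex adjacent to a terminal outside $P$ is adjacent to neither end of $P$, so (C2) is (ii).

Condition (C1) clearly implies (i) and (iii). Conversely, (i) and (H) exclude edges from $P$ to other terminals. Condition (iii) excludes chords, since a chord has a nonterminal end, which would have three neighbours on $P$. ■

### 4.4 The printed star tree conditions

Theorem 2 of [1] lists $f\ge 3$ together with two conditions equivalent to (C1). The requirement $f\geq 3$ serves to set path inequalities aside. Theorem 1 above confirms that (C1) is necessary. The following examples show that it is not sufficient, and that neither (C2) nor (C3) can be omitted.

**Example 1.** Let $J$ have legs $rv_it_i$ for $i=1,2,3$. Obtain $G$ by adding a terminal $t_4$ and a vertex $w$ adjacent to $t_4$, $r$ and $v_1$. Then (H), (C1) and (C3) hold, and (2) reads

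$$2x_r+x_{v_1}+x_{v_2}+x_{v_3}\ge2 .$$

A separator avoiding $w$ must contain $v_1$, and also either $r$ or both $v_2$ and $v_3$. Its left-hand side is therefore at least $3$. So $x_w=1$ on the face, which is not a facet. The step of [1] that fails is the assertion that any vertex outside $J$ can be removed from $S_X$ when $X$ is a ring.

**Example 2.** Let $G=J$ have legs $rt_1$, $rv_2t_2$ and $rv_3t_3$. Then (H), (C1) and (C2) hold. Inequality (2) is the sum of the path inequalities $x_r+x_{v_2}\ge1$ and $x_r+x_{v_3}\ge1$, so it does not define a facet.
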